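# Plug-in Consistency of Conditionally Independent Random Function Evaluation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential design methods compute the posterior of a random function for fixed evaluation locations and then substitute the adaptively chosen ones. The main theorem of Benning (2025) asserts that this is valid for every jointly measurable version of the posterior, with continuity needed only in the location being predicted. We show that both parts of this theorem are false as stated. In the same setting we prove a corrected theorem: for every version, the substitution is almost surely valid wherever that version is continuous in the observed data. The proof consists of two short lemmas. The Gaussian result that motivates the original theorem is an immediate consequence, including singular covariances, noise and randomized designs. We also show that a valid version always exists.

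## 1 Introduction

In Bayesian optimization and Kriging, a random function $\mathbf f$ is evaluated at locations $X_0,X_1,\dots$, each chosen in the light of the earlier values. The posterior is usually known as a formula $\kappa_x(v;\cdot)$ in deterministic locations $x$ and observed data $v$. One would like to substitute $X$ for $x$. The obstacle is that the formula is determined only up to a null set for each $x$, and there are uncountably many $x$.

Bect, Bachoc and Ginsbourger [2, Prop. 2.6] justify the substitution for Gaussian functions on compact domains, with independent Gaussian noise and non-randomized designs. Benning [3] treats general continuous random functions and randomized designs, and calls a formula that permits the substitution *plug-in consistent* (PIC). The main result there, "Conditionally independent sampling" [3, Thm. 2.10], claims that this property is essentially automatic.

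**That theorem cannot be proved at its stated strength, because it is false** (Counterexample 2.7). Our Theorem 2.5 keeps its spaces, designs and kernels, and obtains its conclusion outside one explicit event, namely that the data land on a discontinuity of $\kappa_X$. For the Gaussian formula this event is empty, so the central application [3, Cor. 2.12] holds in full.

The proof never substitutes a random location into an almost sure identity. For fixed $x$, the correctness of $\kappa_x$ near a continuity point is expressed by inequalities for the prior. These inequalities survive weak limits, and they survive conditioning on events determined by the values at $x$. Along almost every run of the design, the posterior arises from the prior by these two operations, with $x=X(\omega)$.

**Remark 1.1 (Origin of the ideas).** The principle that continuity singles out a conditional distribution at individual points is developed by Tjur [10]. For deterministic locations, our theorem is essentially the uniqueness statement [1, Lemma 2.3]. Lemma 4.1 is the classical martingale construction of conditional distributions; see [8] for related limits. Proposition 2.6 (a) is a form of the measurable Bayes update used in partially observed control [4, Ch. 10], and (b) is a form of ignorability [9]. Part (c) and the mechanism behind our counterexample come from [3]. We are not aware of an earlier statement of Theorem 2.5 for adaptive designs.

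**Outline.** Section 2 contains the setting, the results and the counterexample. Section 3 treats the Gaussian case. The proofs are in Section 4. They use no result of [3], only the textbook facts stated in Appendix A.

## 2 Measure theory of adaptive evaluation

We work on a probability space $(\Omega,\mathcal A,\mathbb P)$. For a Polish space $S$, let $\mathcal P(S)$ be the space of Borel probability measures with the weak topology. We write $\nu(g)=\int g\,d\nu$ and $[i:j]=[i,j]\cap\mathbb Z$.

### 2.1 Setting: Conditionally independent evaluation locations

**Definition 2.1 (Conditionally independent evolution).** Fix $n\ge 0$. We are given

- an arbitrary $\sigma$-algebra $\mathcal F\subseteq\mathcal A$ of initial information, and an $\mathcal F$-measurable variable $W$ in a Polish space $\mathbb W$;
- random variables $\mathbf f_k$ in $C(\mathbb X_k,\mathbb Y_k)$ for $k\in[0:n]$, where $\mathbb X_k$ is locally compact, separable and metrizable and $\mathbb Y_k$ is Polish;
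- a variable $Z$ in a standard Borel space $E$, on which we fix a compatible Polish topology.

A random element $X=(X_0,\dots,X_n)$ of $\mathbb X=\prod_k\mathbb X_k$ is a *conditionally independent evolution*, or simply an *evolution*, if each $X_k$ is independent of $(Z,\mathbf f_0,\dots,\mathbf f_n)$ given $\mathcal F_{k-1}$. Here

$$\mathcal F_{-1}=\mathcal F,\qquad \mathcal F_k=\mathcal F_{k-1}\vee\sigma(X_k,Y_k),\qquad Y_k=\mathbf f_k(X_k).$$

The two parts of [3, Thm. 2.10] differ in the last observed index $r$, the target $T_x$ and the conditioning $\sigma$-algebra $\mathcal G$. We treat them together.

| Case | $r$ | $T_x$ | $\mathcal G$ |
|---|---|---|---|
| (i) without the dependent variable | $n$ | $Z$ | $\mathcal F_n$ |
| (ii) with the dependent variable | $n-1$ | $(Z,\mathbf f_n(x_n))$ | $\mathcal F_{n-1}\vee\sigma(X_n)$ |

Let $\mathbb T$ be the state space of $T_x$. The *data* at $x\in\mathbb X$ are

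$$V_x=(W,\mathbf f_0(x_0),\dots,\mathbf f_r(x_r))\in\mathbb V:=\mathbb W\times\mathbb Y_0\times\dots\times\mathbb Y_r .$$

**Definition 2.2 (Plug-in consistent, PIC).** A *joint conditional distribution* is a measurable map $(x,v)\mapsto\kappa_x(v)$ from $\mathbb X\times\mathbb V$ to $\mathcal P(\mathbb T)$ such that, for every $x$ and every Borel set $A$,

$$\mathbb P(T_x\in A\mid\mathcal F,V_x)\overset{\text{a.s.}}=\kappa_x(V_x;A).\tag{1}$$

It is *valid* for an evolution $X$ if, for every Borel set $A$,

$$\mathbb P(T_X\in A\mid\mathcal G)\overset{\text{a.s.}}=\kappa_X(V_X;A).$$

It is *PIC* if it is valid for all evolutions.

**Remark 2.3 (No kernel is excluded).** In [3] the kernel takes as input a generator $W_0$ of $\mathcal F$ with values in an arbitrary measurable space. The Borel $\sigma$-algebra of $\mathcal P(\mathbb T)$ is countably generated, so the measurability of such a kernel involves only countably many sets $A_j$ of that space. The kernel therefore factors through $W=(\mathbf 1_{A_j}(W_0))_j\in\{0,1\}^{\mathbb N}$ and falls under Definition 2.2. Any other Polish variable through which it factors may be used instead.

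**Remark 2.4 (The original claim).** In this language, [3, Thm. 2.10] says that every joint conditional distribution is PIC in case (i), and that every one which is continuous in $x_n$ is PIC in case (ii).

### 2.2 Main result: Continuity in the data

**Theorem 2.5 (Conditionally independent sampling, corrected).** *In case (i) or (ii), let $X$ be an evolution and let $\lambda$ be a regular conditional distribution of $T_X$ given $\mathcal G$. There is an event $\Omega_0$ of probability one with the following property. For **every** joint conditional distribution $\kappa$ and every $\omega\in\Omega_0$, writing $x=X(\omega)$ and $v=V_X(\omega)$,*

$$\kappa_x\text{ is continuous at }v\quad\Longrightarrow\quad\lambda(\omega)=\kappa_x(v).$$

*In particular, **if $v\mapsto\kappa_x(v)$ is continuous for each fixed $x$, then $\kappa$ is PIC.***

No continuity in the locations is required, not even in case (ii). The next proposition, which is not needed for the theorem, records what holds without continuity in the data.

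**Proposition 2.6 (Kernels that may be discontinuous in the data).**

(a) ***A PIC version always exists.*** *For a suitable choice of $W$ there is a PIC joint conditional distribution. In case (ii) it is continuous in $x_n$.*

(b) ***For dominated evolutions the original claim holds.*** *Suppose the conditional law of $X$ given $(\mathcal F,Z,\mathbf f_0,\dots,\mathbf f_n)$ is almost surely absolutely continuous with respect to a fixed $\sigma$-finite measure $\rho$. This holds, for example, if $X$ takes countably many values. Then every joint conditional distribution is valid for $X$.*

(c) ***Continuity in $x_n$ takes care of the last location.*** *In case (ii), let $X$ be an evolution. If $\kappa$ is continuous in $x_n$ and valid for $(X_0,\dots,X_{n-1},x_n)$ for every deterministic $x_n$, then it is valid for $X$. In particular, the original claim holds in case (ii) with $n=0$.*

Part (a) supplies the existence statement left unproved in [3, Rem. 2.11].

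### 2.3 Counterexample

**Counterexample 2.7 (Both parts of the original claim fail).** Let $\mathcal F$ be trivial, omit the constant $W$, and let $Z=0\in\mathbb R$. For $\xi\sim\mathcal N(0,1)$ consider the continuous Gaussian functions

$$\mathbf f_k(t)=\xi-t,\qquad t\in\mathbb R,\ k\ge0 .$$

Set $X_0=0$, $X_1=\mathbf f_0(X_0)=\xi$, and $X_k=0$ for $k\ge2$. Each $X_k$ is $\mathcal F_{k-1}$-measurable, so this is an evolution. We have

$$\mathbb P(\mathbf f_1(x_1)=0)=0\ \text{ for every }x_1,\qquad\text{but}\qquad\mathbf f_1(X_1)=0 .$$

*Case (i), $n=1$.* Define

$$\kappa_x(y_0,y_1)=\delta_{\mathbf 1\{y_1=0\}} .$$

This map is jointly measurable. For fixed $x$ we have $\kappa_x(V_x)=\delta_0$ almost surely, so (1) holds. However, $\kappa_X(V_X)=\delta_1$, while $Z=0$.

*Case (ii), $n=2$.* Since $\mathbf f_2(x_2)=\mathbf f_0(x_0)+x_0-x_2$, the kernel

$$\kappa_x(y_0,y_1)=\delta_0\otimes\delta_{y_0+x_0-x_2+\mathbf 1\{y_1=0\}}$$

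satisfies (1) for the same reason. It is continuous in $x_2$. Yet $\kappa_X(V_X)=\delta_0\otimes\delta_{\xi+1}$, while $T_X=(0,\xi)$ is $\mathcal G$-measurable.

Both kernels are continuous in the whole vector $x$, so more continuity in the locations does not repair the claim. In both, the data land on a discontinuity of $\kappa_X$. The continuity condition in Theorem 2.5 therefore cannot be dropped.

**Remark 2.8 (The gap in the original proof).** The proof of the "consistency shuffle" [3, Prop. 4.2] rests on an identity [3, Lemma 4.4] that is shown, for each fixed index $y$, for almost every value $x_1$ of the conditioning variable. It is then applied with $y=g(x_1)$. The exceptional set depends on $y$, so the identity may fail on the entire graph of $g$. This is the effect illustrated in [3, Counterexample 2.13] for a location in the dependent variable. It affects locations in the condition as well.

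## 3 Applications

**Corollary 3.1 (Gaussian case).** *Let $W,Z,\mathbf f_0,\dots,\mathbf f_n$ be jointly Gaussian with Euclidean values; $W$ and $Z$ may be constant. Let $\mathcal F=\sigma(W)\vee\mathcal H$, where $\mathcal H$ is independent of $(W,Z,\mathbf f_0,\dots,\mathbf f_n)$. Put $K_x=\operatorname{Cov}(T_x,V_x)\operatorname{Cov}(V_x)^+$, where $+$ denotes the Moore–Penrose inverse. Then in both cases the canonical Gaussian conditional distribution*

$$\kappa_x(v)=\mathcal N\bigl(\mathbb E T_x+K_x(v-\mathbb E V_x),\ \operatorname{Cov}(T_x-K_xV_x)\bigr)$$

*is PIC.*

*Proof.* The residual $T_x-K_xV_x$ is uncorrelated with $V_x$ and hence independent of $\sigma(V_x)\vee\mathcal H$. This gives (1). The means and covariances are measurable in $x$ by Fubini's theorem, and $\Sigma^+=\lim_j(\Sigma^2+I/j)^{-1}\Sigma$ is measurable in the symmetric matrix $\Sigma$. So $\kappa$ is a joint conditional distribution. For fixed $x$, the argument $v$ only translates a fixed measure by $K_xv$. Thus $\kappa_x$ is continuous and Theorem 2.5 applies. ∎

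**Example 3.2 (Probability of improvement and expected improvement).** In case (ii) of the corollary, let $\mathbf f_n$ be real valued and let $\mathcal N(m,s^2)$ be the last marginal of $\kappa_X(V_X)$. Thus $m$ and $s^2$ are the Kriging mean and variance with the random locations inserted. Let $\eta$ be a $\mathcal G$-measurable threshold, such as the best value so far. By disintegration (A2), every measurable $u\ge0$ satisfies

$$\mathbb E[u(\mathbf f_n(X_n)-\eta)\mid\mathcal G]\overset{\text{a.s.}}=\int u(y-\eta)\,\mathcal N(m,s^2)(dy).$$

The choices $u=\mathbf 1_{(0,\infty)}$ and $u(t)=\max\{t,0\}$ give the two usual formulas.

## 4 Proofs

Collect all unknowns in $\Theta=(W,Z,\mathbf f_0,\dots,\mathbf f_n)$. By (A6) it takes values in a Polish space $S$, whose points we write as $\theta=(w,z,f_0,\dots,f_n)$. We have $V_x=e_x(\Theta)$ and $T_x=t_x(\Theta)$ for the obvious evaluation maps $e_x$ and $t_x$, which are jointly continuous in $(x,\theta)$.

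Fix an evolution $X$. For $k\in[-1:r]$ let $\mu_k$ be a regular conditional distribution of $\Theta$ given $\mathcal F_k$. Since $W$ is $\mathcal F$-measurable, $X_k$ is independent of $\Theta$ given $\mathcal F_{k-1}$. Hence by (A3), for $k\in[0:n]$,

$$\mu_{k-1}\text{ is also a regular conditional distribution of }\Theta\text{ given }\mathcal F_{k-1}\vee\sigma(X_k).\tag{2}$$

In both cases, $\mu_r$ is therefore a regular conditional distribution of $\Theta$ given $\mathcal G$. As $X$ and $V_X$ are $\mathcal G$-measurable, (A1) and (A2) give

$$\lambda=\mu_r\circ t_X^{-1}\qquad\text{and}\qquad\mu_r\{\theta:e_X(\theta)=V_X\}=1\qquad\text{almost surely.}\tag{3}$$

### 4.1 Two lemmas on elementary conditioning

Let $\Pi_{k,m}$ be the finite partition of $\mathbb Y_k$ generated by the first $m$ sets of a countable base. Let $B_{k,m}(y)$ be its cell containing $y$. For $\nu\in\mathcal P(S)$ define

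$$U_{k,m}(\nu,x_k,y)=\nu\bigl(\,\cdot\mid\{\theta:f_k(x_k)\in B_{k,m}(y)\}\bigr),$$

with the convention $\nu(\cdot\mid C)=\nu$ if $\nu(C)=0$.

**Lemma 4.1 (A posterior is a limit of elementary conditionals).** *For $k\in[0:r]$, almost surely,*

$$\mu_k=\lim_{m\to\infty}U_{k,m}(\mu_{k-1},X_k,Y_k).\tag{4}$$

*Proof.* Put $\mathcal H=\mathcal F_{k-1}\vee\sigma(X_k)$ and $\mathcal H_m=\mathcal H\vee\sigma(\{Y_k\in B\}:B\in\Pi_{k,m})$. Let $g\in C_b(S)$ and $B\in\Pi_{k,m}$. Almost surely on $\{Y_k\in B\}$ we have $\mathbb P(Y_k\in B\mid\mathcal H)>0$ and

$$\mathbb E[g(\Theta)\mid\mathcal H_m]=\frac{\mathbb E[g(\Theta)\mathbf 1_B(Y_k)\mid\mathcal H]}{\mathbb P(Y_k\in B\mid\mathcal H)}=U_{k,m}(\mu_{k-1},X_k,Y_k)(g).$$

The first equality is Bayes' rule for a finite partition. The second follows from (2) and (A2), because $X_k$ is $\mathcal H$-measurable.

The $\mathcal H_m$ increase and generate $\mathcal F_k$, so the left side converges almost surely to $\mu_k(g)$ by (A4). Now let $g$ run through the countable convergence determining set of (A5). ∎

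Let $D\subseteq\mathcal P(S)$ be the support of the law of the random measure $\mu_{-1}$. If $\mathcal F$ is trivial, $D$ consists of the prior alone.

**Lemma 4.2 (Inequalities that survive conditioning).** *Let $x\in\mathbb X$ and $h\in C_b(S)$ satisfy $\mathbb E[h(\Theta)\mid\mathcal F,V_x]\ge0$ almost surely. Then the set*

$$M=\bigl\{\nu\in\mathcal P(S):\nu(h\,\mathbf 1_{\{e_x\in B\}})\ge0\text{ for all Borel }B\subseteq\mathbb V\bigr\}$$

*is closed and contains $D$. Moreover, $\nu\in M$ implies $\nu(\cdot\mid e_x\in C)\in M$ for every Borel set $C\subseteq\mathbb V$.*

*Proof.* By definition, $\nu\in M$ means that the finite signed measure $B\mapsto\nu(h\,\mathbf 1_{\{e_x\in B\}})$ is nonnegative. By (A7) this is equivalent to

$$\nu\bigl(h\cdot(\varphi\circ e_x)\bigr)\ge0\qquad\text{for all }0\le\varphi\in C_b(\mathbb V).$$

These integrands are bounded and continuous, so $M$ is closed.

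For each Borel set $B$, the tower property gives

$$\mu_{-1}(h\,\mathbf 1_{\{e_x\in B\}})=\mathbb E[h(\Theta)\mathbf 1_B(V_x)\mid\mathcal F]\ge0\qquad\text{almost surely.}$$

Letting $B$ run through a countable generating algebra, we get $\mathbb P(\mu_{-1}\in M)=1$ by (A7). A closed set of full measure contains the support, so $D\subseteq M$.

For the last claim, apply the defining inequality of $M$ to $B\cap C$. ∎

### 4.2 Proof of the main result (Theorem 2.5)

Let $\Omega_0$ be an event of probability one on which $\mu_{-1}\in D$, (3) holds, and (4) holds for all $k\in[0:r]$. It does not depend on $\kappa$.

Fix $\omega\in\Omega_0$. From now on, $x=X(\omega)$ and $v=V_X(\omega)$ are **constants**. Suppose $\kappa_x$ is continuous at $v$. Let $g\in C_b(\mathbb T)$ and $\varepsilon>0$, and let $d$ be a bounded compatible metric on $\mathbb V$. The function $q(u)=\kappa_x(u)(g)$ is bounded and continuous at $v$, so there is an $L<\infty$ with

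$$q(u)\le q(v)+\varepsilon+L\,d(u,v)\qquad\text{for all }u\in\mathbb V.$$

Define $h\in C_b(S)$ by

$$h(\theta)=q(v)+\varepsilon+L\,d(e_x(\theta),v)-g(t_x(\theta)).$$

By (1) for the deterministic locations $x$,

$$\mathbb E[h(\Theta)\mid\mathcal F,V_x]=q(v)+\varepsilon+L\,d(V_x,v)-q(V_x)\ge0\qquad\text{almost surely.}$$

So Lemma 4.2 applies to $(x,h)$. Its conclusion is a deterministic statement about the set $M$ and introduces no further null set.

We have $\mu_{-1}(\omega)\in D\subseteq M$. By (4), $\mu_k(\omega)$ is a limit of conditionals of $\mu_{k-1}(\omega)$ on sets $\{\theta:f_k(x_k)\in B\}$. For $k\le r$ these sets have the form $\{e_x\in C\}$. Since $M$ is closed and stable under such conditioning, induction gives $\mu_r(\omega)\in M$.

Take $B=\mathbb V$ in the definition of $M$. By (3) the distance term in $h$ integrates to zero, and we obtain

$$0\le\mu_r(\omega)(h)=\kappa_x(v)(g)+\varepsilon-\lambda(\omega)(g).$$

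Let $\varepsilon\to0$ and apply the result to both $g$ and $-g$. Then $\lambda(\omega)(g)=\kappa_x(v)(g)$ for all $g\in C_b(\mathbb T)$, which is the claim. ∎

### 4.3 Proof of Proposition 2.6

(a) Form $\Theta$ with a constant first coordinate, and put $W^*=\mu_{-1}$. This is an $\mathcal F$-measurable variable in the Polish space $\mathcal P(S)$, and it does not depend on the evolution.

For a Borel set $C\subseteq S\times\mathbb X$, the map $(\nu,x)\mapsto\nu\{\theta:(\theta,x)\in C\}$ is Borel, by (A5) and the monotone class theorem. Hence the maps $U_{k,m}$ and $(\nu,x)\mapsto\nu\circ t_x^{-1}$ are Borel. Define $U_k=\lim_mU_{k,m}$ on the Borel set where the limit exists, and $U_k(\nu,x_k,y)=\nu$ elsewhere. Set

$$\kappa^*_x(\nu_{-1},y_0,\dots,y_r)=\nu_r\circ t_x^{-1},\qquad\text{where }\nu_k=U_k(\nu_{k-1},x_k,y_k).$$

Let $V^*_x$ denote the data with first coordinate $W^*$. By (3) and (4), $\kappa^*_X(V^*_X)=\lambda$ almost surely, for every evolution $X$. Deterministic locations are evolutions, so (1) holds too, and $\kappa^*$ is a PIC joint conditional distribution. In case (ii), $\nu_r$ does not involve $x_n$, so continuity in $x_n$ follows from dominated convergence.

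(b) For fixed $x$, both $\kappa_x(V_x)$ and $\kappa^*_x(V^*_x)$ are regular conditional distributions of $T_x$ given $(\mathcal F,\mathbf f_0(x_0),\dots,\mathbf f_r(x_r))$. They therefore agree almost surely. Let $\mathcal H=\mathcal F\vee\sigma(Z,\mathbf f_0,\dots,\mathbf f_n)$. The set $N$ of pairs $(\omega,x)$ at which they differ belongs to $\mathcal H\otimes\mathcal B(\mathbb X)$.

By Fubini's theorem, the section $N_\omega$ is $\rho$-null for almost every $\omega$. It is then also null for the conditional law of $X$ given $\mathcal H$. By (A2), $(\omega,X(\omega))\notin N$ almost surely. Hence $\kappa_X(V_X)=\kappa^*_X(V^*_X)=\lambda$ almost surely.

(c) In case (ii), $V_X$ and $\mu_{n-1}$ do not involve $X_n$. Write $X^{a}=(X_0,\dots,X_{n-1},a)$ for $a\in\mathbb X_n$. By assumption and (3), for each $a$,

$$\kappa_{X^a}(V_X)=\mu_{n-1}\circ t_{X^a}^{-1}\qquad\text{almost surely.}$$

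Both sides are continuous in $a$, and $\mathbb X_n$ is separable. So outside a single null set they agree for all $a$. Take $a=X_n$ and use (3). For $n=0$, the assumed validity is just (1). ∎

## Appendix A: Probabilistic and topological foundation

Let $\Theta$ be a random variable in a Polish space $S$, and let $\mathcal H\subseteq\mathcal A$ be a $\sigma$-algebra.

**(A1) Existence** [5, Thm. 6.3]. A regular conditional distribution $\mu$ of $\Theta$ given $\mathcal H$ exists and is almost surely unique.

**(A2) Disintegration** [5, Thm. 6.4]. Let $\eta$ be an $\mathcal H$-measurable element of any measurable space. If $\varphi$ is measurable and bounded or nonnegative, then $\mathbb E[\varphi(\Theta,\eta)\mid\mathcal H]=\int\varphi(\theta,\eta)\,\mu(d\theta)$ almost surely.

**(A3) Conditional independence** [5, Prop. 6.6]. If $\zeta$ is independent of $\Theta$ given $\mathcal H$, then $\mathbb P(\Theta\in A\mid\mathcal H,\zeta)=\mathbb P(\Theta\in A\mid\mathcal H)$ almost surely.

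**(A4) Lévy's theorem** [5, Ch. 7]. If $\xi$ is integrable and the $\sigma$-algebras $\mathcal H_m$ increase, then $\mathbb E[\xi\mid\mathcal H_m]\to\mathbb E[\xi\mid\bigvee_m\mathcal H_m]$ almost surely.

**(A5) The space of measures** [6, Sec. 17.E; 7, Ch. II]. The space $\mathcal P(S)$ is Polish, and its Borel $\sigma$-algebra is generated by the maps $\nu\mapsto\nu(A)$. There is a countable set of functions $g\in C_b(S)$ such that $\nu_m(g)\to\nu(g)$ for all of them implies $\nu_m\to\nu$. Every probability measure on a Polish space has a smallest closed set of full measure, its support.

**(A6) Continuous functions.** For $\mathbb X$ locally compact, separable and metrizable and $\mathbb Y$ Polish, $C(\mathbb X,\mathbb Y)$ is Polish in the compact-open topology, and $(f,x)\mapsto f(x)$ is continuous.

To see this, choose countably many compact sets $K_j$ whose interiors cover $\mathbb X$. Each $C(K_j,\mathbb Y)$ is Polish in the uniform metric [6, Thm. 4.19]. Restriction identifies $C(\mathbb X,\mathbb Y)$ with the closed subspace of $\prod_jC(K_j,\mathbb Y)$ formed by the families that agree on overlaps. If $f_i\to f$ and $x_i\to x$, then eventually all $x_i$ lie in one $K_j$, and

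$$d(f_i(x_i),f(x))\le\sup_{K_j}d(f_i,f)+d(f(x_i),f(x))\to0 .$$

**(A7) Positivity of signed measures.** A finite signed Borel measure on a metric space is nonnegative if it is nonnegative on a generating algebra, by the monotone class theorem. It is also nonnegative if it gives a nonnegative integral to every bounded continuous $\varphi\ge0$. Indeed, the functions $\max\{1-j\,d(\cdot,F),0\}$ show, as $j\to\infty$, that it is nonnegative on closed sets $F$. Inner regularity of its total variation extends this to all Borel sets.
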